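# Learning from Agreement: Why Unverifiable Answers Make Incentives Easier to Learn

Claude

*Autonomous unpublished manuscript*

## Abstract

When crowdsourced answers cannot be verified, a requester can elicit effort by paying workers who agree with their peers. The best bonus depends on the distribution of effort costs, which she may have to learn. In this paper we ask whether the lack of verification makes this learning harder, and we show that it can make it far easier. Under output agreement, a worker's effort threshold depends on what he knows about his peers' costs. Matching his cost reports with his answers exposes this threshold as a change point. We build a sequential mechanism on this observation. Over $T$ tasks its regret is $O(\log^4T)$ whenever the optimum is nondegenerate, while the earlier guarantee for this model is $O(T^{2/3}\log T)$. In contrast, paying against the ground truth forces regret $\Omega(T^{1/3})$, and learning from reports alone or answers alone also forces polynomial regret. We further determine the rates for degenerate optima, and give equilibrium guarantees for forward-looking workers.

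## 1 Introduction

Requesters often turn to a crowd because they do not know the answers to their questions, so they cannot pay for correctness. Output agreement mechanisms pay for matching other workers instead [von Ahn and Dabbish, 2004]. A larger bonus for a match buys more effort, and the requester has to weigh accuracy against payment.

Liu and Chen [2016] studied this trade-off when effort costs are drawn from a distribution that the workers know and the requester does not. Their mechanism collects cost reports and estimates the distribution from them, with a stated regret of $O(T^{2/3}\log T)$.

In this paper we ask how much of this difficulty is due to the missing ground truth. *Would the best bonus be easier to learn if it were paid for correct answers?*

It turns out that it would typically be harder. A worker who is paid for correctness has no reason to think about his peers. A worker who is paid for agreement does, and his effort threshold is a known function of the probability that a peer exerts effort. Counting over $n$ tasks estimates this probability to within about $1/\sqrt n$. But the threshold is also the cost at which his rate of agreement jumps, and a jump can be located to within about $1/n$.

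Our main contributions are the following.

- We design a mechanism that posts one common bonus per task and has regret $O(\log^4T)$ when the requester's optimum is nondegenerate. Regret $\Omega(\log T)$ is unavoidable. Nondegeneracy is automatic once enough workers share each task.
- We show that the gain needs payment for agreement, cost reports and answers together. Removing any one of them makes the regret polynomial. We also obtain the optimal exponents when the optimum may be degenerate.
- We show that honest behavior is an exact equilibrium for forward-looking workers when the crowd has polylogarithmic size, and an approximate equilibrium when one team does every task.

The optimal regrets are summarized below. A tilde hides logarithmic factors.

| Bonus is paid for | Answers only | Answers and cost reports |
|---|---|---|
| Correctness | $\tilde\Theta(T^{1/2})$ | $\tilde\Theta(T^{1/3})$ |
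| Agreement, nondegenerate optimum | $\tilde\Theta(T^{1/2})$ | $\Omega(\log T)$ and $O(\log^4T)$ |
| Agreement, degenerate optima possible | $\tilde\Theta(T^{3/5})$ | $\tilde\Theta(T^{1/3})$ |

### 1.1 Related work

Dasgupta and Ghosh [2013] and Witkowski et al. [2013] modeled costly effort in elicitation without verification. The closest work to ours is Liu and Chen [2016], whose model, threshold equilibria and benchmark we adopt. Liu and Chen [2017] use only answers and obtain regret $\tilde O(T^{3/4})$ for a related payment rule. Our answers-only estimator is theirs. Han et al. [2025] obtain tight $\sqrt T$ regret in a different problem, where beliefs are unknown and the cost of effort is fixed.

Paying for correctness resembles posted pricing. There, $T^{1/3}$ is the optimal regret under quadratic growth even when all values are observed [Dai et al., 2026; see also Huang et al., 2015]. Purchase feedback gives $\sqrt T$ for regular distributions [Singla and Wang, 2024]. Our lower bounds use perturbations of the kind standard in this literature, nested across scales as in Dai et al. [2026].

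Agents' actions are known to reveal their prior in other settings. Li and Lin [2025] obtain logarithmic regret in persuasion by a binary search on observed actions, with finitely many states. Here effort is hidden and the unknown is a function. Fast estimation from jumps created by equilibrium behavior is classical in econometrics [Chernozhukov and Hong, 2004]. Our choice of bonuses follows the optimism principle [Auer et al., 2002], and our count of refuted hypotheses is in the spirit of Russo and Van Roy [2013].

*Caveats:* The fast rate relies on workers knowing the cost distribution and reporting their costs precisely. Collusive equilibria of output agreement remain. Each payment rule is compared with its own best bonus, so our results concern the cost of learning and do not say that verification lowers the requester's utility.

## 2 Problem formulation

### 2.1 Payment mechanisms

A requester has $T\ge2$ tasks with independent, uniformly random true answers in $\{-1,1\}$. Each task goes to a team of $N\ge3$ workers from a crowd of size $K$. Every team member receives a base payment $b$, and a bonus $B\ge0$ according to one of three rules.

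**Peer output agreement (PA):** He matches a randomly chosen teammate.

**Group output agreement (GA):** He matches the majority of his teammates, or they tie.

**Ground truth (GT):** His answer is correct. This rule serves as our comparison.

### 2.2 Agent models

A worker's answer is correct with probability $P_H$ if he exerts effort and $P_L$ otherwise, independently of other workers. These probabilities are known, and $1/2<P_L<P_H<1$. He may submit his answer or reverse it. His utility is his payment minus his cost of effort.

Costs are private and independent across workers and tasks. Their cdf $F$ is common knowledge among workers. It belongs to the class $\mathcal G$ of continuous concave cdfs on $[0,\infty)$ with $F(0)=0$ and $F(c_{\max})=1$.

Let $\Delta=P_H-P_L$ and $\mu=2P_L-1$. The *margin* of an answer is its probability of being right minus its probability of being wrong. A worker who exerts effort with probability $q$ has margin
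$$m(q)=\mu+2\Delta q.$$
Let $M_n(m)$ be the margin of the majority of $n$ independent answers of margin $m$, with ties broken fairly. A worker of margin $a$ whose teammates have margin $m$ wins the bonus with probability $(1+\tau+aM)/2$, where

- $M=m$ and $\tau=0$ under PA;
- $M=M_{N-1}(m)$ and $\tau$ is the probability of a tie under GA;
- $M=1$ and $\tau=0$ under GT.

We also write $M$ and $\tau$ as functions of $q$.

### 2.3 Requester model

The requester's utility is the accuracy of the majority answer minus her payments. We drop the constant $bN$. Define
$$V=\frac{1+M_N(m)}2,\qquad D=1+\tau+mM,\qquad g=\frac{2\Delta M}{ND}.$$
With bonus $B$ and effort probability $q$, her expected utility is $V(q)-NBD(q)/2$.

## 3 Optimal bonus with known cost distribution

### 3.1 Equilibrium characterization

Effort raises a worker's expected bonus by $B\Delta M(q)$. A symmetric equilibrium with truthful answers therefore has a cost threshold $x$ and an effort probability $q$ satisfying
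$$x=B\Delta M(q),\qquad q=F(x).\tag{1}$$
We need a quantitative form of the uniqueness result of Liu and Chen [2016]. It uses no approximation for GA.

**Lemma 3.1.** *For $G\in\mathcal G$ and $B\ge0$, the equation $q=G(B\Delta M(q))$ has a unique solution $q_G(B)$. For each $q\in[0,1]$ there is $\theta\in[\mu,1]$ with*
$$G(B\Delta M(q))-q=\theta\,(q_G(B)-q).$$
*The threshold $x_G(B)=B\Delta M(q_G(B))$ is an increasing bijection of $[0,\infty)$.*

### 3.2 Optimal solution for the requester

By (1), the requester's utility at threshold $x$ is $W(x,F(x))$, where
$$W(x,q)=V(q)-x/g(q).$$
Let $U^*$ be its maximum over $x$, and let $L(x)=U^*-W(x,F(x))$ be the *loss*.

**Definition 3.2.** *The class $\mathcal F_\lambda$ consists of the $F\in\mathcal G$ that have density at least $\lambda>0$ on $[0,c_{\max}]$ and an optimal threshold $x^*\ge\lambda$. The nondegenerate subclass $\mathcal F_{\lambda,\gamma}$, for $\gamma>0$, also requires*
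$$L(x)\ge\gamma\,(F(x)-F(x^*))^2\quad\text{for all }x.$$

Truncated exponential and half-normal costs meet the density condition. The analysis of Liu and Chen [2016] also takes $x^*$ to be bounded away from zero. Nondegeneracy is the usual second-order condition, and it often holds automatically.

**Lemma 3.3.** *Under PA or GA, the function $V'g^2$, viewed as a function of $m\in(0,1)$, has positive derivative below a point $m_N\le\sqrt{2/N}$ and negative derivative above it. If $\mu\ge m_N$, or if the rule is GT, then $\mathcal F_\lambda=\mathcal F_{\lambda,\gamma}$ for some $\gamma>0$.*

In particular, $N(2P_L-1)^2\ge2$ suffices.

## 4 Learning the optimal bonus

The requester now knows $c_{\max}$ and $\lambda$, but not $F$ or $\gamma$. Before task $t$ she posts a common bonus $B_t$, and she may ask workers to report their costs privately. A worker is *sincere* if he reports his true cost, uses the threshold $x_F(B_t)$ and submits his answer truthfully. With sincere workers, the regret is
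$$R(T)=\sum_{t=1}^T\mathbb E\,L(x_F(B_t)).$$

**(P1):** We first bound the regret when workers are sincere.

**(P2):** We then consider workers who maximize their total undiscounted utility and know that the requester is learning from them.

Throughout, $C,\kappa>0$ and the implied constants may depend on $N,P_L,P_H,c_{\max},\lambda$, and on $\gamma$ where nondegeneracy is assumed.

### 4.1 Estimating effort

Suppose a bonus $B$ is posted for $n$ tasks. Fix an ordered pair of workers. Let $Y_t$ be the product of their answers, and let $c_t$ be the first worker's reported cost.

**Answers only.** Since $\mathbb EY_t=m(q)^2$, we choose $\hat q\in[0,1]$ so that $m(\hat q)^2$ is closest to the average of the $Y_t$.

**Answers and reports (PA or GA).** If the effort probability is $q$, then $\mathbb E[Y_t\mid c_t]=\nu_q(c_t)$, where
$$\nu_q(c)=\begin{cases}m(q)\,m(1),&c\le B\Delta M(q),\\ m(q)\,m(0),&c>B\Delta M(q).\end{cases}$$
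Say that $q\in[0,1]$ *fits* if $B\Delta M(q)\le c_{\max}$ and, for every interval $I$,
$$\Big|\sum_{t:\,c_t\in I}(Y_t-\nu_q(c_t))\Big|\le\sqrt{12\,n_I\log T}.$$
Here $n_I$ is the number of reports in $I$. Let $\hat q$ be the infimum of the values that fit, or $0$ if none does.

**Lemma 4.1.** *Let $F\in\mathcal F_\lambda$, $n\le T$, $B\ge\lambda/\Delta$ and $x_F(B)\le c_{\max}$. For a sincere pair, $|\hat q-q_F(B)|\le r_n/3$ with probability at least $1-T^{-2}$, where*
$$r_n=A\sqrt{\frac{\log T}{n}}\ \text{ (answers only)},\qquad r_n=A\,\frac{\log T}{n}\ \text{ (answers and reports)}.$$
*The constant $A\ge1$ depends only on known parameters.*

Under GT the jump is at $B\Delta$ whatever $F$ is, so its location reveals nothing.

### 4.2 (T_Crowd) for (P1)

The requester keeps a list of records $(B,\hat q,r)$, initially empty. A cdf $G\in\mathcal G$ is *plausible* if $|q_G(B)-\hat q|\le r$ for every record. To *shut down* is to post $B=0$ for all remaining tasks. Let $\Lambda=1+28/\mu$.

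> **Mechanism 1 (T_Crowd).** For each episode $j=1,2,\dots$, until the tasks run out:
>
> 1. Choose a plausible $G_j$ and a threshold $y_j\in[\lambda,c_{\max}]$ that jointly maximize $W(y_j,G_j(y_j))$. If nothing is plausible, shut down.
> 2. Set $p_j=G_j(y_j)$ and $B^j=y_j/(\Delta M(p_j))$.
> 3. For $n=1,2,4,\dots$:
>    - Post $B^j$ for a block of $n$ tasks.
>    - From this block, compute the estimates of the pairs $(1,2)$, $(2,3)$ and $(3,1)$ of team members. If two differ by more than $2r_n/3$, shut down. Otherwise let $\hat q$ be the first.
>    - If $|\hat q-p_j|>\Lambda r_n$, record $(B^j,\hat q,r_n)$ and finish the episode.

**Remarks:** 1. The mechanism acts on the most favorable plausible distribution until the data refute it. 2. If one worker deviates, one of the three pairs is still sincere. 3. The maximum in Step 1 is attained (Appendix D). We do not address the time needed to compute it.

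### 4.3 Performance of (T_Crowd)

**Theorem 4.2.** *Suppose workers are sincere.*

- *With answers and reports, under PA or GA, (T_Crowd) has regret $O(\log^4T)$ on $\mathcal F_{\lambda,\gamma}$ and $\tilde O(T^{1/3})$ on $\mathcal F_\lambda$.*
- *With answers only, under any of the three rules, it has regret $\tilde O(T^{1/2})$ on $\mathcal F_{\lambda,\gamma}$ and $\tilde O(T^{3/5})$ on $\mathcal F_\lambda$.*

The intuition for the first bound is as follows. A hypothesis that overstates effort by $\epsilon$ loses $O(\epsilon)$ per task and is refuted within $O(\log T/\epsilon)$ tasks. Every episode thus costs $O(\log T)$. Concavity then limits how many hypotheses can be refuted.

### 4.4 Equilibrium analysis for (P2)

As in Liu and Chen [2016], a profile is an $\epsilon$-approximate Bayesian Nash equilibrium ($\epsilon$-BNE) if no worker can raise his expected total utility by more than $\epsilon T$. We allow arbitrary history-dependent deviations in reports, effort and answers.

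**Theorem 4.3.** *Run (T_Crowd) with answers and reports, under PA or GA, with $F\in\mathcal F_{\lambda,\gamma}$.*

- *If one team does every task, sincere play is an $O(\log^2T/\sqrt T)$-BNE.*
- *If $K\ge C\log^4T$, teams can be assigned so that sincere play is an exact best response after every history, and the regret remains $O(\log^4T)$.*

In the second part, truthful cost reports are weakly optimal. The slack in the first part is larger than the $O(T^{-2/3})$ that Liu and Chen state for their mechanism.

### 4.5 Lower bounds and comparison with ground truth

The following bounds apply to every policy that posts common bonuses to sincere workers. Some such restriction is necessary, since a requester could otherwise ask the workers for $F$ and cross-check their replies, as in Maskin [1999].

**Theorem 4.4.** *Let $c_{\max}\ge\Delta$, and let $\lambda,\gamma$ be sufficiently small constants. The worst-case regret on $\mathcal F_{\lambda,\gamma}$ is*

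- *$\Omega(T^{1/2})$ with answers only, under any rule;*
- *$\Omega(T^{1/3})$ with reports only, under any rule;*
- *$\Omega(T^{1/3})$ with both, under GT;*
- *$\Omega(\log T)$ with both, under PA or GA.*

*Under PA or GA with $\mu<m_N$, the worst-case regret on $\mathcal F_\lambda$ is $\Omega(T^{3/5})$ with answers only and $\Omega(T^{1/3})$ with both. All these bounds hold for strictly concave $F$, and even if the true answer is revealed after each task.*

One more upper bound completes the table in the introduction.

**Lemma 4.5.** *Under GT, posting the optimal bonus for the empirical distribution of past reports has regret $\tilde O(T^{1/3})$ on $\mathcal F_\lambda$.*

## 5 Conclusion

In this paper we compared learning a bonus for agreement with learning a bonus for correctness. Agreement makes workers act on what they know about each other, and a requester who matches cost reports with answers can recover that knowledge. At a nondegenerate optimum, this lowers her regret from polynomial to polylogarithmic. The exact power of the logarithm remains open.

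# Appendices

## A Proof for Lemma 3.1

We first record two facts about majorities. Let $t_k=\binom{2k}{k}4^{-k}$, so that $t_k\le1/2$ for $k\ge1$. Dropping a random vote breaks a tie fairly, and a vote is pivotal when the others tie. Hence
$$M_{2k+2}=M_{2k+1},\qquad \frac{dM_{2k+1}}{dm}=(2k+1)\,t_k\,(1-m^2)^k.\tag{2}$$
Under all three rules, $M$ is therefore nondecreasing and concave in $m\in[0,1]$, the ratio $M/m$ is nonincreasing, and $m\le M\le1$.

A solution $r$ exists by the intermediate value theorem. For any $q$, the ratio $M(q)/M(r)$ lies between $1$ and $m(q)/m(r)$. Since $G$ is nondecreasing and concave with $G(0)=0$, the value $G(B\Delta M(q))$ lies between $r$ and $r\,m(q)/m(r)$. Subtract $q$ and note that
$$\frac{r\,m(q)}{m(r)}-q=\frac{\mu}{m(r)}(r-q).$$
This gives the stated identity, and with it uniqueness.

By uniqueness, the continuous map $x\mapsto x/(\Delta M(G(x)))$ is the inverse of $x_G$. It is a bijection of $[0,\infty)$ that fixes $0$, so it is increasing. ∎

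## B Proof for Lemma 3.3

Let $k=\lfloor(N-1)/2\rfloor\ge1$. In the first two steps, primes denote derivatives in $m$.

*Shape of $g$.* Put $\omega=M'D-MD'$, so that $g'$ is a positive multiple of $\omega/D^2$.

Suppose $\tau=0$. Then $D$ is increasing, $\omega=M'-M^2$ is nonincreasing, and $D/M=1/M+m$ is convex.

The remaining case is GA with $N=2k+1$, where $\tau=t_k(1-m^2)^k$. By (2), $\tau'+mM'=0$, so $D'=M$. Hence $D$ is increasing and $\omega'=M''D-MM'\le0$. Also $(D/M)'=1-DM'/M^2$, and
$$\Big(\log\frac{DM'}{M^2}\Big)'=\frac MD-\frac{2M'}M-\frac{2(k-1)m}{1-m^2}\le0.$$
For $k=1$ this holds because $M=m$. For $k\ge2$ it holds because $M/D\le(2k-1)m/2\le2(k-1)m$.

In every case, then, $1/g$ is convex, and $g$ is increasing and concave up to some point and nonincreasing afterwards.

*The point $m_N$.* Half the logarithmic derivative of $V'g^2$ is
$$\frac{\omega}{MD}-\frac{km}{1-m^2}.$$
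This is strictly decreasing while $\omega\ge0$, and negative once $\omega\le0$. Under PA and GA it tends to $+\infty$ at $0$ and to $-\infty$ at $1$, so it has a single zero $m_N$. Since $\omega/(MD)\le M'/M\le1/m$, we get $m_N^2\le1/(k+1)\le2/N$. Under GT, $\omega=-1$ and $g$ is decreasing.

*Nondegeneracy.* We now differentiate in $q$. Let $\bar q$ maximize $g$ on $[0,1]$, and set
$$\bar g(q)=g(\min\{q,\bar q\}),\qquad \phi=\bar g^2V'.$$
The function $\phi$ is continuously differentiable, and $\phi'<0$ on $(0,1]$. Below $\bar q$ this follows from $\mu\ge m_N$, and above $\bar q$ from $V''<0$.

Let $c=F^{-1}$, which is convex, increasing and Lipschitz. The expected payment is $P=c/g$. We claim that $\bar g^2P'$ is nondecreasing. On $[0,\bar q]$ it equals $c'g-cg'$, whose differential $g\,dc'-cg''\,dq$ is nonnegative. On $[\bar q,1]$, $P$ is a product of nonnegative nondecreasing convex functions, so it is convex. At $\bar q$, $c'$ can only jump upwards. This proves the claim.

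Let $q^*=F(x^*)\ge\lambda^2$. The claim and the one-sided optimality conditions at $q^*$ give
$$\bar g^2(P-V)'(q)\ge\phi(q^*)-\phi(q)\quad\text{for }q>q^*,$$
and the reverse inequality for $q<q^*$. At least half of the interval between $q$ and $q^*$ lies in $[\lambda^2/2,1]$, where $\phi'\le-\kappa$. So $|\phi(q)-\phi(q^*)|\ge\kappa|q-q^*|/2$. Integrating gives a loss of at least $\gamma(q-q^*)^2$. Thresholds above $c_{\max}$ lose more than $c_{\max}$ does. ∎

## C Proof for Lemma 4.1

The first bound follows from Hoeffding's inequality, since $m(q)^2$ has derivative at least $4\Delta\mu$.

For the second, write $q=q_F(B)$ and $x=x_F(B)$. Given the costs $c_t$, the $Y_t$ are independent with means $\nu_q(c_t)$. Intervals pick out at most $T^2$ nonempty sets of tasks. By Hoeffding's inequality, $q$ fits except with probability $2T^{-4}$.

Suppose both $q$ and $q'$ fit, and let $x'=B\Delta M(q')\le c_{\max}$. On the interval $I$ between $x$ and $x'$, the difference $\nu_q-\nu_{q'}$ is a constant of absolute value at least $2\Delta\mu$. Subtracting the two conditions for $I$ gives $2\Delta\mu\,n_I\le2\sqrt{12n_I\log T}$, that is,
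$$n_I\le\frac{12\log T}{\Delta^2\mu^2}.\tag{3}$$

Let $w=C\log T/n$, and consider whichever of $(x-w,x)$ and $(x,x+w)$ are contained in $[0,c_{\max}]$. Each has probability at least $\lambda w$. For large $C$, the Chernoff bound shows that each contains more reports than (3) allows, except with total probability $T^{-4}$. Therefore $|x-x'|\le w$ for every $q'$ that fits.

Finally, under PA and GA, (2) and $P_H<1$ give $dM/dq\ge\kappa$. So $|x-x'|\ge\lambda\kappa|q-q'|$, and the bound follows. ∎

## D Proof for Theorem 4.2

We allow one worker to behave arbitrarily, and bound the total loss before any shutdown. This extra generality is used in Appendix E.

*Step 1 is well defined.* Every $B^j$ lies in $[\lambda/\Delta,\ c_{\max}/(\Delta\mu)]$. So plausibility and the objective depend only on the values of $G$ on $[\mu\lambda,\infty)$, where every $G\in\mathcal G$ has slope at most $1/(\mu\lambda)$. We may take $G$ to be linear on $[0,\mu\lambda]$. Such cdfs form a compact set in the uniform norm, and $q_G(B)$ is continuous in $G$ by Lemma 3.1. Hence the maximum is attained.

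*Optimism.* Suppose $F$ is plausible at the start of episode $j$. Then $W(y_j,p_j)\ge U^*$. It follows that $F(y_j)\le p_j$, since otherwise a smaller threshold would give effort $p_j$ and utility above $U^*$. By Lemma 3.1,
$$d_j:=p_j-q_F(B^j)\ge0,\qquad x_j:=x_F(B^j)\in[\mu\lambda,\ y_j].$$
The function $V(q)-NB^jD(q)/2$ is Lipschitz in $q$ and is at least $U^*$ at $p_j$. So
$$L(x_j)\le Cd_j.\tag{4}$$

Lemma 4.1 thus applies to each block of the episode. If its conclusion holds for a sincere pair and there is no shutdown, then $|\hat q-q_F(B^j)|\le r_n$, and $F$ remains plausible. By induction over at most $T$ blocks, the conclusion holds for all sincere pairs throughout, with probability at least $1-3/T$. We work on this *good event*. Its complement adds $O(1)$ to the regret. On the good event there is no shutdown if everyone is sincere.

*Length of an episode.* An episode continues past a block of length $n$ only if $d_j\le(\Lambda+1)r_n$. Its length is therefore $O(\log T/d_j)$ with reports and $O(\log T/d_j^2)$ without. By (4), its total loss is
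$$O(\log T)\ \text{ with reports},\qquad O(\log T/d_j)\ \text{ without}.\tag{5}$$

*Finished episodes.* If episode $j$ records the radius $r$, then $d_j>(\Lambda-1)r$. In particular $d_j>1/T$. Every later hypothesis $G_l$ satisfies $|q_{G_l}(B^j)-q_F(B^j)|\le2r$.

Fix $\epsilon\in[1/(2T),1/2]$, and put $\eta=\mu\epsilon/7$. Let $S_\epsilon$ be the set of finished episodes with $d_j\in(\epsilon,2\epsilon]$. Apply Lemma 3.1 to $G_j$ and to $G_l$ at $q=F(x_j)$. For $j\in S_\epsilon$ and $l>j$ this gives
$$G_j(x_j)-F(x_j)\ge7\eta,\qquad |G_l(x_j)-F(x_j)|\le\eta.\tag{6}$$

**Lemma D.1.** *An interval on which $F$ is within $\eta$ of an affine function $\ell$ contains $x_j$ for only $O(\log^2T)$ episodes $j\in S_\epsilon$.*

*Proof.* Consider these points in order of appearance. By (6) and the bound on slopes, any two are at least $6\mu\lambda\eta$ apart.

The concave function $G_j-\ell$ is at least $6\eta$ at $x_j$, and has absolute value at most $2\eta$ at all earlier points. Suppose $h,i<j$ and $x_i=(1-s)x_h+sx_j$ with $s\in(0,1)$. Concavity gives $2\eta\ge-2\eta(1-s)+6\eta s$, so $s\le1/2$. That is,
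$$|x_j-x_h|\ge2|x_i-x_h|.\tag{7}$$

By (7), a new point outside the convex hull of the earlier points at least doubles the length of the hull. This happens $O(\log T)$ times.

While the hull stays equal to $[x_-,x_+]$, consider the ratio $(x-x_-)/(x_+-x)$ of each new point. Applying (7) with $x_h=x_-$ or $x_h=x_+$ shows that any two of these ratios differ by a factor of at least $2$. They all lie in $[\kappa\eta,1/(\kappa\eta)]$. So $O(\log T)$ points are added for each hull. ∎

**Lemma D.2.** *The points $x_j$, $j\in S_\epsilon$, can be covered by $O(\epsilon^{-1/2})$ intervals of the kind in Lemma D.1. If $F\in\mathcal F_{\lambda,\gamma}$, then $O(1)$ intervals suffice.*

*Proof.* The slope of $F$ is bounded and monotone on $[\mu\lambda,c_{\max}]$. Cut this range into $O(\eta^{-1/2})$ intervals of length at most $\sqrt\eta$, inside each of which the slope varies by at most $\sqrt\eta$. This proves the first claim.

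For the second, let $[x_-,x_+]$ be the hull of the points. By (4) and nondegeneracy,
$$(F(x_+)-F(x_-))^2\le C\epsilon.$$
Let $c=F^{-1}$ and $\psi=(V-U^*)g$. Then $c(q)-\psi(q)=g(q)L(c(q))$. This is nonnegative everywhere, and is at most $C\epsilon$ at $F(x_-)$ and $F(x_+)$. Since $|\psi''|\le C$, the chord of $c$ between these two points exceeds $c$ by at most $C\epsilon$.

Let $\ell$ be the chord of $F$ over $[x_-,x_+]$. It is the inverse of the chord of $c$, and its slope is at most $1/(\mu\lambda)$. Hence $0\le F-\ell\le C\epsilon$ on this interval. As $F-\ell$ is concave, the interval splits into $O(\epsilon/\eta)=O(1)$ pieces on each of which $F-\ell$ varies by at most $\eta$. ∎

*Summing up.* We have $|S_\epsilon|=O(\log^2T)$ on $\mathcal F_{\lambda,\gamma}$ and $|S_\epsilon|=O(\epsilon^{-1/2}\log^2T)$ on $\mathcal F_\lambda$. At most one episode is unfinished. Episodes with $d_j\le\epsilon_0$ lose $O(T\epsilon_0)$ in total. Summing (5) over the remaining dyadic scales gives the following bounds, up to constants.

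| Class and feedback | Total loss | Choice of $\epsilon_0$ |
|---|---|---|
| $\mathcal F_{\lambda,\gamma}$, both | $\log^4T+T\epsilon_0$ | $T^{-1}$ |
| $\mathcal F_\lambda$, both | $\epsilon_0^{-1/2}\log^3T+T\epsilon_0$ | $T^{-2/3}$ |
| $\mathcal F_{\lambda,\gamma}$, answers | $\epsilon_0^{-1}\log^3T+T\epsilon_0$ | $T^{-1/2}$ |
| $\mathcal F_\lambda$, answers | $\epsilon_0^{-3/2}\log^3T+T\epsilon_0$ | $T^{-2/5}$ |

This proves the theorem. ∎

## E Proof for Theorem 4.3

*One team.* Against sincere teammates, a worker's largest expected utility on a task with bonus $B$ is
$$u(B)=b+\tfrac B2\big(1+\tau(q)+\mu M(q)\big)+\mathbb E_{c\sim F}(x-c)_+,$$
where $x=x_F(B)$ and $q=F(x)$. Sincere play attains it.

Let $B^*$ induce $x^*$. For $x\le c_{\max}$ we have $|x-x^*|\le|q-F(x^*)|/\lambda$ and $B=x/(\Delta M(q))$. So
$$|u(B)-u(B^*)|\le C|q-F(x^*)|\le C\sqrt{L(x)}.$$
Consider any unilateral deviation. By Appendix D, on the good event the losses before shutdown sum to $O(\log^4T)$. By Cauchy–Schwarz, the terms $|u(B_t)-u(B^*)|$ before shutdown sum to $O(\sqrt T\log^2T)$. After a shutdown the worker earns at most $b\le u(B^*)$ per task. The bad event contributes $O(1)$.

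Thus any deviation earns at most $Tu(B^*)+O(\sqrt T\log^2T)$. Sincere play causes no shutdown on the good event, so it earns at least $Tu(B^*)-O(\sqrt T\log^2T)$.

*Many teams.* Give each block to a new team, and keep one team in reserve. If the other teams run out, or the mechanism shuts down, the reserve team does the remaining tasks at $B=0$.

A worker's bonus level and number of tasks are now fixed before he first acts, and sincere teammates do not react to him. Sincere play is therefore optimal after every history.

On the good event there are $O(\log^3T)$ episodes, because finished episodes have $d_j>1/T$ and $|S_\epsilon|=O(\log^2T)$. Each has $O(\log T)$ blocks. So the teams do not run out, and the regret bound is unchanged. ∎

## F Proof for Theorem 4.4

### Base distributions

Pick $q_0\in(0,1)$. Put $U_0=V(q_0)$ and $\psi=(V-U_0)g$, so that $W(x,q)\le U_0$ exactly when $x\ge\psi(q)$. Differentiating in $q$,
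$$\psi(q_0)=0,\qquad\psi'(q_0)>0,\qquad\psi''(q_0)=\frac{(V'g^2)'}{g}(q_0).$$
By (2), $V'\le\Delta N/2$, $g\le2\Delta/N$ and $g'\le2\Delta^2$. Since $V-U_0\le1/2$, we get $\psi'\le2\Delta^2<\Delta$ on $[q_0,1]$.

We use two choices of parameters.

- The *peaked* base takes any $q_0$, and $\Gamma>0$ with $\psi''(q_0)+2\Gamma>0$.
- The *flat* base takes $\Gamma=0$, and $q_0$ with $\psi''(q_0)>0$. By Lemma 3.3 this is possible when $\mu<m_N$.

For small $s>0$, let
$$c(q)=\psi(q)+\Gamma(q-q_0-2s)^2\quad\text{on }[q_0+s,\ q_0+3s],$$
and extend $c$ linearly to $c(0)=0$ and $c(1)=c_{\max}$. As $s\to0$, the slopes of the three pieces tend to $0$, $\psi'(q_0)$ and $c_{\max}/(1-q_0)>\Delta$. So $c$ is increasing and convex for small $s$.

Moreover $c>\psi$ outside the middle piece. Indeed, $\psi<0$ below $q_0$, $\psi$ is steeper than $c$ on $[q_0,q_0+s)$, and $\psi$ is less steep than $c$ on $(q_0+3s,1]$. These slope comparisons are strict, so they survive replacing the two linear pieces by slightly convex arcs with the same endpoints. After doing so, let $F_0=c^{-1}$.

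The cdf $F_0$ is strictly concave, its density lies between positive constants, and its optimal utility is $U_0$. Let $X$ be a short closed interval centered at $c(q_0+2s)$. On $X$, $F_0$ is smooth with $F_0''<0$. Also $\partial_qW=V'+xg'/g^2$ is positive there, for small $s$.

Write $v_F(x)=W(x,F(x))$. For the flat base, every point of $X$ is optimal. For the peaked base, the center is the only optimum, and we take $X$ short enough that $v_{F_0}''<0$ on it.

Call $F$ *admissible* if $F-F_0$ is smooth, is supported in $X$, and has $C^2$ norm below a small constant. Admissible cdfs are strictly concave, have densities between positive constants, and satisfy $\kappa\le\partial_qW(x,F(x))\le C$ on $X$. For the peaked base they also have their optimum $z(F)$ inside $X$, satisfy $-C\le v_F''\le-\kappa$ on $X$, and have loss at least $\kappa$ outside $X$. Hence they belong to $\mathcal F_{\lambda,\gamma}$ for small $\lambda,\gamma$.

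### Information in one task

Let admissible $F,\tilde F$ agree outside an interval $I$ of length $2w$. Suppose they differ by at most $Cw^2$, and their densities by at most $Cw$. For a bonus $B$, let $H$ be the indicator of $x_F(B)\in I$.

If $H=0$, the two equilibria coincide, by uniqueness. If $H=1$, their effort probabilities and thresholds differ by $O(w^2)$, by Lemma 3.1. Given the true answer, the Kullback–Leibler divergence between the observations of one task is therefore at most
$$\begin{cases}Cw^4H&\text{with answers only},\\ Cw^3&\text{with reports only, or with both under GT},\\ C(w^3+w^2H)&\text{with both under PA or GA}.\end{cases}\tag{8}$$
The first line compares Bernoulli variables with means in $[P_L,P_H]$. The term $w^3$ bounds the $\chi^2$ divergence of a cost. Given the costs, the answers have the same law unless some cost falls between the two thresholds. This has probability $O(w^2H)$ and is impossible under GT. When it happens the divergence is bounded, since $P_H<1$.

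### Nondegenerate optima

Use the peaked base. Let $\beta$ be smooth and supported in $[-1,1]$, with $\beta(u)=u$ for $|u|\le1/2$. Let $w_j=\rho^{j-1}|X|/2$. For signs $\sigma\in\{-1,1\}^T$, define recursively
$$z_j=z(F_{j-1}),\qquad F_j(x)=F_{j-1}(x)+\sigma_j\,a\,w_j^2\,\beta\Big(\frac{x-z_j}{w_j}\Big),$$
where $a,\rho>0$ are small constants.

We check by induction that each perturbation is supported where its predecessor is linear. If this holds up to $j$, then at each point at most one perturbation has a nonzero second derivative. So $F_j$ is admissible for small $a$. Since $F_j(z_j)=F_{j-1}(z_j)$, we have $v_{F_j}'(z_j)=\sigma_jaw_j\,\partial_qW$. The bounds on $v_{F_j}''$ then give
$$\kappa aw_j\le\sigma_j(z_{j+1}-z_j)\le Caw_j.\tag{9}$$
Taking $Ca\le1/4$ and $\rho\le1/4$ completes the induction.

Let $F_\sigma=F_T$, fix $\rho$ small enough, and absorb $a$ and $\rho$ into the constants. Summing (9) gives $\sigma_j(z(F_\sigma)-z_j)\ge\kappa w_j$ for every $j\le T$.

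Let $\bar B_j$ be the bonus that induces $z_j$ under $F_{j-1}$. It depends only on the first $j-1$ signs. By Lemma 3.1, under $F_\sigma$ it induces a threshold within $O(w_j^2)$ of $z_j$. Thresholds increase with the bonus. So, for $j$ above some constant $j_0$, every bonus with $\sigma_j(B-\bar B_j)\le0$ loses at least $\kappa w_j^2$.

Flipping $\sigma_j$ produces a pair to which (8) applies with $w=w_j$. The divergence per task is $O(w_j^e)$, where $e=4,3,2$ in the three lines of (8). For task $t$, take the least $j\ge j_0$ for which this bound on $t$ tasks is at most $1/2$. Then $w_j\ge\kappa t^{-1/e}$, and $j\le T$ for large $T$.

By the chain rule and Pinsker's inequality, the two laws of $B_t$ are within $1/2$ in total variation. For uniformly random $\sigma$, the event $\sigma_j(B_t-\bar B_j)\le0$ thus has probability at least $1/4$. Some $\sigma$ therefore has regret at least
$$\kappa\sum_{t\le T}t^{-2/e}.$$
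This is $\Omega(T^{1/2})$, $\Omega(T^{1/3})$ and $\Omega(\log T)$, respectively.

### Degenerate optima

Use the flat base. Place $J\ge\kappa/w$ disjoint intervals $I_j$ of length $2w$ in $X$, with centers $z_j$. Now let $\beta\ge0$ be smooth and supported in $[-1,1]$, with $\beta(0)=1$. For a small constant $a$, let
$$F_j(x)=F_0(x)+aw^2\beta\big((x-z_j)/w\big).$$
This cdf is admissible. Its optimum lies in $I_j$ and has utility at least $U_0+\kappa w^2$, so $F_j\in\mathcal F_\lambda$.

Let $n_j$ count the tasks with $x_{F_0}(B_t)\in I_j$. Every other task has the same equilibrium under $F_j$ as under $F_0$, and so loses at least $\kappa w^2$ under $F_j$.

Choose $j$ with $\mathbb E_{F_0}n_j\le T/J$. By (8), the divergence between the histories under $F_0$ and $F_j$ is $O(Tw^5)$ with answers only and $O(Tw^3)$ with both. Take $w$ to be a small multiple of $T^{-1/5}$ or $T^{-1/3}$, respectively. Pinsker's inequality gives $\mathbb E_{F_j}n_j\le T/J+T/4\le T/2$. The regret under $F_j$ is thus $\Omega(Tw^2)$, as claimed. ∎

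## G Proof for Lemma 4.5

Let $\hat F$ be the empirical cdf of $n$ past reports. Put $\xi=\hat F-F$ and $\alpha=\log T/n$. The requester posts $\hat x/\Delta$, where $\hat x$ maximizes $W(x,\hat F(x))$ on $[0,c_{\max}]$. Under GT this induces exactly the threshold $\hat x$. Tasks with $\alpha>1$ lose $O(\log T)$ in total, so assume $\alpha\le1$.

Apply Bernstein's inequality to all intervals whose endpoints are quantiles of $F$ at multiples of $1/T$. Every interval is sandwiched between two of these, so with probability at least $1-1/T$,
$$|\xi(x)-\xi(y)|\le C\big(\sqrt{\alpha|F(x)-F(y)|}+\alpha\big)\quad\text{for all }x,y.$$
In particular $|\xi|\le C\sqrt\alpha$. Let $\delta=|F(\hat x)-F(x^*)|$, so that $|\hat x-x^*|\le\delta/\lambda$. Write
$$E(x)=W(x,\hat F(x))-W(x,F(x))=\xi(x)\int_0^1\partial_qW\big(x,F(x)+s\xi(x)\big)\,ds.$$
Since $\hat x$ is empirically optimal and $\partial_qW$ is bounded and Lipschitz,
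$$L(\hat x)\le E(\hat x)-E(x^*)\le C|\xi(\hat x)-\xi(x^*)|+C|\xi(x^*)|\,\delta\le C(\sqrt{\alpha\delta}+\alpha).$$
Lemma 3.3 gives $\delta\le C\sqrt{L(\hat x)}$, and hence $L(\hat x)\le C\alpha^{2/3}$. Summing over tasks gives $\tilde O(T^{1/3})$. ∎
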